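# An Exact Energy Criterion for Stable Patterns in Symmetric Threshold-Linear Integrate-and-Fire Networks with Short Delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a rate model with symmetric connections, the stable activity patterns are the minima of an energy. Applying this principle to spiking neurons usually requires slow synapses or a moment closure. We prove it without either assumption for the exact mean-field limit of pulse-coupled soft-threshold integrate-and-fire networks with intensity $\lfloor v-\theta\rfloor_+$, $0\le\theta\le1$. The mean connectivity may be any continuous symmetric kernel, of any sign and strength, and the delay must be short. The main step is to show that the firing rate of a neuron lags behind its input at every frequency. It follows that all unstable eigenvalues are real and are counted by the Morse index of the energy. An isolated equilibrium, or circle of equilibria, with almost no neurons exactly at threshold is nonlinearly stable if and only if it is a local minimum. Such minima survive in randomly connected networks of $N$ neurons for times exponential in $N$. For cosine coupling on the ring we obtain stable Turing patterns, bistability and tristability. Patterns appear at half the spatial modulation that the neural field approximation requires.

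**MSC codes.** 92B20, 60K35, 60G55, 35B35, 35B36

## 1. Introduction

Attractor models describe a memory as a stable pattern of neural activity. Much of their theory concerns rate equations such as Amari's neural field [2],
$$\partial_tu=-u+E+J\Phi(u).\tag{1.1}$$
When $J$ is symmetric, (1.1) has a Lyapunov function [6, 16], so the stability of a pattern can be read from the connectivity and the static f–I curve $\Phi$.

Spiking networks need not obey this principle. The reset after each spike gives a population its own dynamics, which the f–I curve does not record. Fast synapses can destabilize bumps that a rate model predicts to be stable [17], and bumps of deterministic integrate-and-fire neurons can be chaotic [4]. Even a homogeneous stochastic network without delay can undergo a Hopf bifurcation [10].

For soft-threshold leaky integrate-and-fire (sLIF) networks, stability has been proved at weak coupling [9]. At general coupling, Cormier [8] reduced the stability of a homogeneous network to locating the zeros of a holomorphic function. He verified this condition under a structural inequality, which for leaky neurons requires the intensity to exceed the leak rate at all attained voltages, and in a particular bistable example. Turing instabilities of renewal neurons were computed in [11]. Bumps are known to persist for polynomial times in Hawkes networks on the circle, which have no reset [1].

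Forbes, Grossman, Avery, Goh and Ocker [12] recently studied sLIF networks on the ring with delays and random connections. They truncated a cumulant hierarchy to obtain a neural field with a reset term. In that approximation they found Turing patterns and several multistable regimes, which they also observed in simulations. As they point out, the truncation is inexact even for infinitely many neurons. This leaves open which patterns are stable in the spiking network itself.

Here we answer that question for their neuron model with short delays, for any continuous symmetric mean connectivity. There are four results.

(i) *Phase lag* (Section 3.2). The rate response of a neuron has negative imaginary part at every positive frequency. No equilibrium has an oscillatory instability, and the unstable eigenvalues are counted by the Morse index of the energy of (1.1).

(ii) *Energy criterion* (Section 3.3). An isolated equilibrium, or circle of equilibria, that meets the threshold on a null set is asymptotically stable if it locally minimizes the energy, and unstable otherwise. The Hessian may be degenerate.

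(iii) *Finite networks* (Section 3.4). These minima persist for times exponential in the number of neurons.

(iv) *The ring* (Section 3.5). All four regimes with stationary patterns described in [12] occur in the spiking model. The least spatial modulation that supports a pattern is $J_1=2$, whereas the truncation gives $J_1=4$.

## 2. The model

We use the pulse-coupled network of [12], with unit membrane time constant and reset to zero. Neuron $i$ lies at $x_i=2\pi i/N$ on the ring $\mathbb T$, and its voltage obeys
$$dv_i=(E(x_i)-v_i)\,dt+\frac1N\sum_{j}J_{ij}\,dn_j(t-D)-v_i(t^-)\,dn_i(t).\tag{2.1}$$
The counting process $n_i$ has intensity $f(v_i(t^-))$, where throughout
$$f(v)=\lfloor v-\theta\rfloor_+,\qquad 0\le\theta\le1.\tag{2.2}$$
The choice in [12] is $\theta=1$. After rescaling the voltage, (2.2) also covers $g\lfloor v-1\rfloor_+$ for every gain $0<g\le1$.

The functions $E(x)$ and $J(x,y)=J(y,x)$ are continuous. Fix $p\in(0,1]$. Independently for each ordered pair $i\ne j$, the weight $J_{ij}$ equals $J(x_i,x_j)/p$ with probability $p$, and zero otherwise. We set $J_{ii}=0$. Thus only the mean connectivity is symmetric.

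We give $\mathbb T$ total mass one and write $(J\rho)(x)=\int J(x,y)\rho(y)\,dy$. A *profile* is a bounded measurable function on $\mathbb T$. The supremum norm is $\|\cdot\|$, and neighborhoods of profiles refer to it. We write $\|\cdot\|_2$ for the $L^2$ norm and the associated operator norm, and $\|J\|_\infty=\max|J(x,y)|$. The 1-Wasserstein distance is $W$.

### 2.1. Mean-field theory

The exact limit of (2.1) has one stochastic neuron at each position:
$$dV=(I-V)\,dt-V(t^-)\,dn,\qquad r(x,t)=\mathbb Ef(V(x,t)),\tag{2.3}$$
$$I(t)=E+Jr(t-D).\tag{2.4}$$
Here $n$ has intensity $f(V)$. Let $\mu_t(x)$ be the law of $V(x,t)$. Initial data consist of laws $\mu_0(x)$ supported in a common bounded interval and a bounded history of $r$ on $[-D,0]$.

By Lemma 5.1 below, $I\mapsto r$ is a Lipschitz Volterra map. Picard iteration therefore gives a unique global solution, which depends Lipschitz continuously on its data over finite times. Lemma 5.5 relates it to (2.1).

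## 3. Results

### 3.1. Equilibria and energy

A neuron with constant input $C$ has a unique stationary law $\pi_C$, with rate $\Phi(C)$. For $C\le\theta$, we have $\pi_C=\delta_C$ and $\Phi(C)=0$. For $C>\theta$, put
$$c=C-\theta,\qquad a=\log(C/c),\qquad \sigma(t)=e^{-c(t-1+e^{-t})},\qquad m=\int_0^\infty\sigma .\tag{3.1}$$
After a spike, the neuron needs time $a$ to reach threshold. It remains silent for a further time $t$ with probability $\sigma(t)$. Hence $\Phi(C)=1/(a+m)$, as in [21].

An *equilibrium* is a profile with $C=E+J\Phi(C)$. The distance of a solution from it is
$$d_t(C)=\sup_xW(\mu_t(x),\pi_{C(x)})+\sup_{t-D\le s\le t}\|r(s)-\Phi(C)\|.$$
For a set $M$ of equilibria, put $d_t(M)=\inf_{C\in M}d_t(C)$.

Let $\Psi(\rho)=\int_0^\rho\Phi^{-1}$, where $\Phi$ is inverted on $[\theta,\infty)$. The energy of a profile $w$ is that of the rate model (1.1):
$$\mathcal E(w)=\int\Psi(\rho)\,dx-\langle E,\rho\rangle-\tfrac12\langle\rho,J\rho\rangle,\qquad \rho=\Phi(w).\tag{3.2}$$

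### 3.2. Phase lag and the dispersion relation

Let $P^C_t$ be the semigroup of a neuron with constant input $C$. Its impulse response and transfer function are [8, 14]
$$h_C(t)=\int\partial_vP^C_tf\,d\pi_C,\qquad\chi_C(\lambda)=\int_0^\infty e^{-\lambda t}h_C(t)\,dt.$$
These vanish for $C<\theta$, and we set $h_\theta=0$. For $C\neq\theta$, we have $\chi_C(0)=\Phi'(C)$.

**Theorem 3.1 (phase lag).** *Assume (2.2). If $C>\theta$, $\operatorname{Re}\lambda\ge0$ and $\omega=\operatorname{Im}\lambda>0$, then*
$$-\operatorname{Im}\chi_C(\lambda)\ge\frac{\omega}{4(c+2)^3(|\lambda|+c+2)^2}.\tag{3.3}$$
*For every $B>\theta$ there is $\kappa(B)>0$ such that, for all these $\lambda$ and all $\theta<C\le B$,*
$$\operatorname{Im}\frac1{\chi_C(\lambda)}\ge\kappa(B)\,\omega.\tag{3.4}$$

The proof is in Appendix 5.2. In control theory, a transfer function with this sign is called *negative imaginary*. The idea that the stability of such feedback loops is decided at zero frequency comes from [3, 18].

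At an equilibrium $C$, a rate perturbation $e^{\lambda t}z(x)$ is supported on the active set $\Omega=\{C>\theta\}$. The dispersion relation is
$$\mathcal T(\lambda)z=0,\qquad\mathcal T(\lambda)=\frac1{\chi_{C(x)}(\lambda)}-e^{-\lambda D}J\quad\text{on }L^2(\Omega).\tag{3.5}$$
The operator $\mathcal T(0)$ is the Hessian of (3.2) with respect to the rate on $\Omega$.

**Corollary 3.2.** *Suppose that $C\le B$ and $D\|J\|_2<\kappa(B)$. Every root of (3.5) with $\operatorname{Re}\lambda\ge0$ is real. Moreover, $\sum_{\lambda>0}\dim\ker\mathcal T(\lambda)$ equals the number of negative eigenvalues of $\mathcal T(0)$.*

*Proof.* For $\omega>0$, the symmetry of $J$ and (3.4) give
$$\operatorname{Im}\langle\mathcal T(\lambda)z,z\rangle\ge(\kappa-D\|J\|_2)\,\omega\|z\|_2^2 .$$
With complex conjugation, this excludes nonreal roots.

For real $\lambda\ge0$, the operator $\mathcal T(\lambda)$ is bounded and self-adjoint. Its essential spectrum lies in $[1/8,\infty)$, because $0<\chi_C(\lambda)\le8$ (Appendices 5.1 and 5.2) and $J$ is compact. Dividing the last inequality by $\omega\to0$ gives $\mathcal T'(\lambda)\ge\kappa-D\|J\|_2>0$. By the min–max principle, each negative eigenvalue of $\mathcal T(0)$ crosses zero exactly once as $\lambda$ increases, and no other eigenvalue does. ∎

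In particular, no equilibrium has a Hopf or Turing–Hopf bifurcation when $D=0$. The condition on $D$ resembles the small-delay conditions for analog networks in [20].

**Remark.** Some restriction on $\theta$ is necessary. The formula $\chi_C=\Phi U/\hat S$ of Appendix 5.2 holds for all $\theta\ge0$. Fix $c$ and let $\theta\to\infty$. Then $U'(0)/U(0)$ stays bounded, while $-\hat S'(0)/\hat S(0)\ge a^2/(2(a+m))\to\infty$. Thus $\chi_C'(0)>0$ for large $\theta$. Take $D=0$, a constant kernel $J_0$ slightly below $1/\Phi'(C)$, and $E=C-J_0\Phi(C)$. Then $C$ is a strict local minimum of the energy, but $J_0\chi_C(\lambda)=1$ has a positive root.

### 3.3. Nonlinear stability

A compact set $M$ of equilibria is *admissible* if $\mathcal E$ takes a single value $\ell$ on $M$ and:

- **(A1)** the set $\{x:C(x)=\theta\}$ has measure zero for every $C\in M$;
- **(A2)** $D\|J\|_2<\kappa(B)$ for some $B>\max(\theta,\max_{C\in M}\|C\|)$.

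The main examples are a single equilibrium and the rotations of a bump. Condition (A2) is automatic when $D=0$.

We call $M$ *isolated* if some neighborhood of it contains no other equilibrium. We call it *minimizing* if $\mathcal E\ge\ell$ on a neighborhood of $M$, with strict inequality at every equilibrium in that neighborhood outside $M$. It is *stable* if $\sup_{t\ge0}d_t(M)\to0$ as $d_0(M)\to0$. It is *asymptotically stable* if, in addition, $d_t(M)\to0$ whenever $d_0(M)$ is small.

**Theorem 3.3 (energy criterion).** *Assume (2.2), and let $M$ be admissible.*

*(a) If $M$ is minimizing, then it is stable for (2.3)–(2.4). Every solution starting sufficiently near $M$ approaches the set of equilibria.*

*(b) If $M$ is isolated, then it is asymptotically stable when $\mathcal E\ge\ell$ on a neighborhood of $M$, and unstable otherwise.*

We do not construct a global Lyapunov function. Instead, Appendix 5.3 uses Theorem 3.1 to show that slowly varying solutions lose energy in an integrated sense. Appendix 5.4 deduces the theorem.

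### 3.4. Persistence in finite networks

We start the network with a cue, given by a continuous profile $C_0$. For $t<0$, the neurons are independent and stationary with constant inputs $C_0(x_i)$, and are independent of the connections. For $t\ge0$, they follow (2.1), including the spikes then in transit.

On $\mathbb T\times\mathbb R$, define
$$\mu_t^N=\frac1N\sum_i\delta_{(x_i,v_i(t))},\qquad \Pi_C=dx\,\pi_{C(x)}(dv).$$

**Theorem 3.4.** *Assume (2.2). Let $M$ be admissible and minimizing. Suppose that the energies of the equilibria in some neighborhood of $M$ omit a sequence decreasing to $\ell$, as they do when $M$ is isolated. For every $\varepsilon>0$ there are $\delta,\gamma>0$ such that, for each cue within $\delta$ of $M$ and all large $N$,*
$$\mathbb P\Big(\sup_{0\le t\le e^{\gamma N}}\ \inf_{C\in M}W(\mu_t^N,\Pi_C)>\varepsilon\Big)\le e^{-\gamma N}.$$

The probability is over both connections and spikes. The pattern may move along $M$. Exponential lifetimes for homogeneous excitatory networks were obtained in [19]. The proof is in Appendix 5.5.

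### 3.5. Turing patterns and multistability

Now take the parameters of [12]: $\theta=1$, constant $E$, and $J(x,y)=J_0+J_1\cos(x-y)$. Following that paper, Q denotes the quiescent state and H a homogeneous active state. We use S for a set of nonconstant equilibria to which Theorems 3.3(a) and 3.4 apply.

**Theorem 3.5.** *For this model, let $D\ge0$ be sufficiently small in terms of $E,J_0,J_1$.*

*(a) If $J_1\le2$, every equilibrium is homogeneous.*

*(b) The state $C=E<1$ is asymptotically stable. A homogeneous equilibrium $C>1$ with $J_0\Phi'(C)<1$ is asymptotically stable if $J_1\Phi'(C)<2$, and unstable if $J_1\Phi'(C)>2$.*

*(c) For all $E$ and $J_0$, a set S exists when $J_1$ is large. For every $J_1>2$ and $J_0\le0$, a set S exists when $E>1$ is close enough to $1$.*

*(d) Each of the combinations S, S–H, Q–S and S–Q–H of stable states occurs on a nonempty open set of parameters.*

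The proof is in Appendix 5.6. The truncated theory has f–I curve $\sqrt C-1$ above threshold, whose slope at threshold is $1/2$. The true slope there is $1$. This accounts for the patterns with $2<J_1\le4$, which the truncation misses.

## 4. Discussion

For the neurons (2.2) with symmetric mean coupling and short delays, the energy built from the true f–I curve decides the stability of isolated equilibria. No separation between synaptic and neuronal time scales is needed. The reason is a property of a single neuron, its phase lag, so the same analysis covers every continuous symmetric kernel. This includes the finite-rank kernels used for associative memory.

Several questions remain open. Our results are local, and do not exclude large oscillations far from all equilibria. The constant $\kappa(B)$ is not optimized, so (A2) does not locate the onset of the delay-induced oscillations and waves in [12]. We have not shown that the set S consists of a single circle of bumps. Finally, Theorem 3.4 does not describe how a bump wanders. In view of [1], we expect diffusion on the time scale $N$, together with a drift caused by the random connections.

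## 5. Appendix

### 5.1. Contraction and linear response

**Lemma 5.1.** *The laws of two neurons with inputs $I$ and $\tilde I$ satisfy*
$$W(\mu_t,\tilde\mu_t)\le2e^{-t/4}W(\mu_0,\tilde\mu_0)+2\int_0^te^{-(t-s)/4}|I(s)-\tilde I(s)|\,ds .$$

*Proof.* We generate both spike trains by thinning one Poisson measure and use a modified distance, a device also used in [13]. Suppose that $z=V-\tilde V\ge0$. Both neurons reset at rate $f(\tilde V)$. Only the first resets at rate $f(V)-f(\tilde V)\le z$, and their distance then becomes $|\tilde V|$. Apart from the difference of the inputs, the drift of the distance is
$$-z(1+f(V))+(f(V)-f(\tilde V))|\tilde V|.$$
If $\tilde V\ge0$, this is at most $-zV+z\tilde V=-z^2$, because $\theta\le1$ gives $1+f(V)\ge V$. If $\tilde V<0$, then either $f(V)=0$ or $|\tilde V|\le z$, so the drift is at most $-z$.

The drift of $\min(z,\frac12)$ is at most $-z/2$ for $z<\frac12$, and is nonpositive otherwise. Thus $\psi=z+\min(z,\frac12)\in[z,2z]$ has drift at most $-z/2\le-\psi/4$. The inputs add at most $2|I-\tilde I|$. Gronwall's inequality completes the proof. ∎

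In particular, $\Phi$ is 8-Lipschitz, $|h_C(t)|\le2e^{-t/4}$, and $|\chi_C|\le8$ on $\operatorname{Re}\lambda\ge0$.

**Lemma 5.2.** *For $C\ne\theta$, there is a version $g_C(t,v)$ of $\partial_vP_t^Cf(v)$, bounded by $2e^{-t/4}$, such that a neuron with input $I$ satisfies*
$$r(t)-\mu_{t_0}(P^C_{t-t_0}f)=\int_{t_0}^t(I(s)-C)\,\mu_s\big(g_C(t-s,\cdot)\big)\,ds .\tag{5.1}$$
*The map $(C,t,\mu)\mapsto\mu(g_C(t,\cdot))$ is continuous at every $(C,t,\pi_C)$ with $C\neq\theta$.*

*Proof.* Let $\varphi_t(v)=C+(v-C)e^{-t}$ and $S_t(v)=\exp(-\int_0^tf(\varphi_s(v))\,ds)$. Conditioning on the first spike gives
$$P_t^C\psi(v)=S_t(v)\psi(\varphi_t(v))+\int_0^tS_s(v)f(\varphi_s(v))\,P^C_{t-s}\psi(0)\,ds .$$
Since $C\ne\theta$, the flow meets the threshold at most once. For smooth Lipschitz $\psi$, the right side is therefore $C^1$ in $(t,v)$. Its $v$-derivative is $S_t(v)e^{-t}\psi'(\varphi_t(v))$ plus terms that are jointly continuous in $(C,t,v)$ and in $\psi$ under uniform convergence.

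Itô's formula for $P_{t-s}^C\psi(V_s)$ gives the analogue of (5.1) for $\psi$. Let $\psi\to f$ uniformly, with $0\le\psi'\le1$ and $\psi'\to\mathbf 1_{(\theta,\infty)}$ pointwise. This defines $g_C$ and proves (5.1). The bound follows from Lemma 5.1.

The function $g$ is jointly continuous except where $\varphi_t(v)=\theta$. This point has $\pi_C$-measure zero, since $\pi_C$ has no atoms for $C>\theta$ and equals $\delta_C$ for $C<\theta$. The continuous mapping theorem gives the last assertion. ∎

Consequently $h_C(t)$ is jointly continuous for $C\ne\theta$. Taking $I$ constant and $t_0\to-\infty$ shows that $\Phi'(C)=\chi_C(0)$.

### 5.2. Proof of Theorem 3.1

Fix $C>\theta$ and use (3.1). The survival function $S(t)$ of an interspike interval is $1$ for $t\le a$ and $\sigma(t-a)$ afterwards. With hats denoting Laplace transforms, put
$$s_n=\hat\sigma(\lambda+n),\qquad A(\lambda)=\int_0^ae^{-\lambda t}dt,\qquad Q=1-\lambda s_0=c(s_0-s_1).$$
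Here $Q$ is the transform of $-\sigma'=c(1-e^{-t})\sigma$, and $\hat S=s_0+QA(\lambda)$.

*I. A series for the response.* For $\operatorname{Re}\lambda>0$, summing over successive spikes gives
$$\int_0^\infty e^{-\lambda t}P_t^Cf(v)\,dt=\frac{1-\lambda\int_0^\infty e^{-\lambda t}S_t(v)\,dt}{\lambda\hat S}.$$
Under $\pi_C$, the time $y$ since the last spike has density $\Phi S(y)$, where $\Phi=\Phi(C)$. Differentiating in $v$ and averaging gives $\chi_C=\Phi U/\hat S$, with
$$U=\int_0^\infty\!\!\int_0^\infty e^{-\lambda t}S(y+t)\int_0^t\mathbf 1_{\{y+\tau>a\}}e^{-\tau}\,d\tau\,dt\,dy .$$
Substitute $t_1=y+\tau-a$ and $t_2=y+t-a$. Integrating over $0<\tau<a+t_1$ and then over $0<t_1<t_2$ yields
$$(\lambda+1)U=\frac{m-s_0}{\lambda}-\frac{e^{-(\lambda+1)a}Q}{c}.\tag{5.2}$$
Thus $U=U_0+QA(\lambda+1)/c$, where $U_0$ is the triple integral with $a=0$:
$$U_0=\int_0^\infty e^{-\lambda t}(1-e^{-t})\int_t^\infty\sigma(s)\,ds\,dt .$$

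Let $b_n=c^n/(c(c+1)\cdots(c+n))$. Then $nb_n=c(b_{n-1}-b_n)$, so $\sum_{n\ge1}nb_n=1$. Differentiation verifies that $\int_t^\infty\sigma=\sigma(t)\sum_{n\ge0}b_ne^{-nt}$. Hence $U_0=\sum_{n\ge0}b_n(s_n-s_{n+1})$, and summation by parts gives
$$cU=s_0+QA(\lambda+1)-\sum_{n\ge1}nb_ns_n.\tag{5.3}$$
The identity $\chi_C\hat S=\Phi U$ extends by continuity to $\operatorname{Re}\lambda\ge0$.

*II. The ratio $\zeta(\lambda)=s_1/(s_0-s_1)$.* We claim that for $\operatorname{Re}\lambda\ge0$ and $\omega\ge0$,
$$\operatorname{Re}s_0>0,\qquad\operatorname{Re}\zeta\ge0,\qquad|\zeta-\lambda|\le c,\qquad\operatorname{Im}\zeta\ge\frac\omega{c+1}.\tag{5.4}$$

Let $M_k=\int_0^\infty e^{-\lambda t}\sigma(t)c^k(1-e^{-t})^k\,dt$. Then $M_0=s_0$, $M_1=Q$ and $|M_k|\le mc^k$. Integration by parts gives
$$(\lambda+k)M_k=\mathbf 1_{\{k=0\}}+kcM_{k-1}-M_{k+1}.$$
Multiply by $\overline{M_k}/(k!\,c^k)$ and take real parts. The right side telescopes. Summing over $k\ge0$, $k\ge1$ and $k\ge2$ gives, respectively,
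$$\operatorname{Re}M_0\ge\frac{|M_1|^2}c,\qquad\operatorname{Re}(M_0\overline{M_1})\ge\frac{|M_1|^2}c,\qquad\operatorname{Re}(M_1\overline{M_2})\ge\frac{|M_2|^2}c .$$
If $M_1=0$, then $M_2=0$, and the equations for $k=0,1$ contradict each other. So $M_1\ne0$. Since $\zeta=cM_0/M_1-1=\lambda+M_2/M_1$, the first three claims follow.

Next, subtract $(\lambda+1+c)s_1=1+cs_2$ from $(\lambda+c)s_0=1+cs_1$. This gives
$$\zeta(\lambda)=(\lambda+c)\Big(1-\frac c{1+c+\zeta(\lambda+1)}\Big).$$
If $\operatorname{Im}\zeta(\lambda+1)\ge0$, the second factor has nonnegative imaginary part and real part at least $1/(c+1)$. In that case $\operatorname{Im}\zeta(\lambda)\ge\omega/(c+1)$.

The function $\zeta-\lambda$ is holomorphic and bounded by $c$ in the right half-plane, and is real on the real axis. By Cauchy's estimate, its derivative has modulus at most $1$ when $\operatorname{Re}\lambda\ge c$. Thus $\operatorname{Im}\zeta\ge0$ there. Descending in $\operatorname{Re}\lambda$ by unit steps proves (5.4).

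*III. Every term lags.* Put
$$\Delta=1+\zeta+cA(\lambda),\qquad H=\int_0^a\big((c+1)e^{-t}-c\big)e^{-\lambda t}\,dt.$$
Because $\theta\le1$, we have $a\le\log(1+1/c)\le(c(c+1))^{-1/2}$. On $[0,\log(1+1/c)]$, the function $(c+1)e^{-t}-c$ is convex and decreases from $1$ to $0$. A nonnegative, nonincreasing, integrable function has a nonnegative sine transform. For $\omega>0$ we therefore have
$$c|A|<1,\qquad c|H|\le\tfrac12,\qquad-\frac{\omega}{2(c+1)}\le c\operatorname{Im}A\le0,\qquad\operatorname{Im}H\le0 ,$$
where we also used $|\operatorname{Im}A|\le\omega a^2/2$. With (5.4), this gives
$$\operatorname{Re}\Delta>0,\qquad \operatorname{Im}\Delta\ge\frac{\omega}{2(c+1)},\qquad |\Delta|\le|\lambda|+c+2.$$

Now $\hat S=Q\Delta/c$, $s_1=Q\zeta/c$, $b_1=1/(c+1)$ and $H=(c+1)A(\lambda+1)-cA(\lambda)$. Grouping the term $n=1$ of (5.3) with the terms involving $A$, we obtain
$$\chi_C=\frac\Phi c\left[\frac{1+cH}{(c+1)\Delta}+\sum_{n\ge2}nb_n\Big(1-\frac{s_n}{\hat S}\Big)\right].\tag{5.5}$$

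For the first term,
$$-|\Delta|^2\operatorname{Im}\frac{1+cH}\Delta=(1+c\operatorname{Re}H)\operatorname{Im}\Delta-c\operatorname{Im}H\operatorname{Re}\Delta\ge\frac\omega{4(c+1)}.$$

For the other terms, (5.4) shows that each $s_n$ has positive real part. It also shows that
$$\frac{s_{n+1}}{s_n}=\frac{\zeta(\lambda+n)}{1+\zeta(\lambda+n)}$$
has positive imaginary part. Since $ns_n\to1$, the arguments of $s_n$ increase to zero. Hence $0\le\arg s_n-\arg s_1<\pi/2$ for $n\ge1$. Also,
$$\operatorname{Im}(\zeta\overline\Delta)=(1+c\operatorname{Re}A)\operatorname{Im}\zeta-c\operatorname{Re}\zeta\operatorname{Im}A\ge0,$$
so $0\le\arg\zeta-\arg\Delta<\pi/2$. It follows that $s_n/\hat S=(s_n/s_1)(\zeta/\Delta)$ lies in the closed upper half-plane. Every term of the sum in (5.5) thus has nonpositive imaginary part.

Finally, $\sigma(t)\le\min(1,e^{-c(t-1)})$ gives $m\le1+1/c$, so $\Phi/c\ge1/(c+2)$. This proves (3.3).

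For real $\lambda\ge0$, all terms of (5.5) are positive, and the first gives $\chi_C(\lambda)\ge(c+2)^{-2}(\lambda+c+2)^{-1}$. In particular,
$$\Phi'(C)\ge(c+2)^{-3}.\tag{5.6}$$

*IV. High frequencies.* We have $|\lambda Q|\le\int|\sigma''|\le2c$ and $\Phi\le1/m\le c$. For $|\lambda|\ge4c$, it follows that $|\lambda\hat S|=|1-e^{-\lambda a}Q|\ge\frac12$. Equation (5.2) then gives $|\chi_C|\le4(1+c)/|\lambda+1|$.

Together with $|\chi_C|\le8$, this bounds $(1+|\lambda|)|\chi_C|$ uniformly for $\theta<C\le B$. Since $\operatorname{Im}(1/\chi_C)=-\operatorname{Im}\chi_C/|\chi_C|^2$, inequality (3.4) follows from (3.3). ∎

### 5.3. An energy inequality

Let $M$ be admissible, and take $\kappa=\kappa(B)$ from (A2). Constants $K$ depend only on the model and $M$.

Consider (2.3) with an input $I$ that is bounded on finite time intervals, but need not satisfy (2.4). Given a profile $u_0$, define a filtered input $u$, a filtered rate $\rho$ and a residual $\xi$ by
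$$u'=I-u,\qquad\rho'=r-\rho,\qquad\xi(t)=u(t)-E-J\rho(t-D).$$
Here $u(0)=u_0$, and $\rho=\Phi(u_0)$ for $t\le0$. Put $\delta_0=\sup_xW(\mu_0(x),\pi_{u_0(x)})$ and
$$X=\int_0^T\|u'\|^2dt,\qquad Z=\int_0^T\|\rho'\|_2^2\,dt,\qquad Y(t)=\int_0^te^{-(t-s)/8}\|u'(s)\|\,ds .$$
Then
$$Y(T)^2+\int_0^TY^2\,dt\le KX,\qquad X\le2\|J\|_\infty^2Z+2\int_0^T\|\xi'\|^2\,dt.\tag{5.7}$$

We say that $u$ is *$\delta$-slow* on $[0,T]$ if it stays within $\delta$ of $M$ and $\|u'\|\le\delta$ there. By (A1) and compactness, the measure of $\{x:|w(x)-\theta|\le\eta\}$ tends to zero as $\eta,\delta\to0$, uniformly over profiles $w$ within $\delta$ of $M$. We call these positions the *threshold layer*.

Let $k_C(t)=\int_t^\infty h_C$. Write
$$(h*u')(x,t)=\int_0^th_{u(x,t)}(t-s)\,u'(x,s)\,ds,$$
and define $k*u'$ in the same way.

**Lemma 5.3.** *We always have*
$$\sup_xW(\mu_t(x),\pi_{u(x,t)})+\|\rho-\Phi(u)\|+\|\rho'\|\le K\big(Y(t)+\delta_0e^{-t/8}\big).\tag{5.8}$$
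*For each $\varepsilon>0$ there is $\delta>0$ such that, if $u$ is $\delta$-slow on $[0,t]$, then*
$$\|\rho-\Phi(u)+k*u'\|_2+\|\rho'-h*u'\|_2\le\varepsilon Y(t)+K\delta_0e^{-t/8}.\tag{5.9}$$

*Proof.* By Lemma 5.1, replacing $\mu_0$ with $\pi_{u_0}$ costs at most $K\delta_0e^{-t/4}$. We may therefore assume that the population was stationary with input $u_0$ at all negative times.

Fix $x,t$ and put $C=u(x,t)$. Since $|I(s)-C|\le|u'(s)|+\int_s^t|u'|$,
$$\int_{-\infty}^te^{-(t-s)/8}|I(s)-C|\,ds\le9Y(t).$$
Lemma 5.1 gives $W(\mu_s,\pi_C)\le18e^{(t-s)/4}Y(t)$ for $s\le t$. Averaging against $e^{-(t-s)}$ proves (5.8).

For $t_1\le t$, set
$$R(t_1)=r(t_1)-\Phi(C)-\int_{-\infty}^{t_1}h_C(t_1-s)(I(s)-C)\,ds .$$
At every position, $|R(t_1)|\le Ke^{(t-t_1)/4}Y(t)$. Outside the threshold layer, (5.1) gives
$$R(t_1)=\int_{-\infty}^{t_1}(I(s)-C)\,(\mu_s-\pi_C)\big(g_C(t_1-s,\cdot)\big)\,ds .$$
The last factor is bounded by $4e^{-(t_1-s)/4}$. By Lemma 5.2 and compactness, it tends to zero with $\delta$, uniformly for bounded $t-s$. Thus $|R(t_1)|\le\varepsilon e^{(t-t_1)/4}Y(t)$ outside the layer when $\delta$ is small. Choosing the layer thin first gives such a bound in $L^2(\mathbb T)$.

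Let $\bar R=\int_{-\infty}^te^{-(t-t_1)}R(t_1)\,dt_1$. Filtering turns $I-C$ into $u-C$, so
$$\rho(t)-\Phi(C)=\int_0^\infty h_C(s)\big(u(t-s)-u(t)\big)\,ds+\bar R=-k*u'+\bar R .$$
Subtracting this from the expression for $r(t)$ gives $\rho'=h*u'+R(t)-\bar R$. This proves (5.9). ∎

**Proposition 5.4.** *Let $\beta=(\kappa-D\|J\|_2)/3$. For each $\varepsilon>0$ there are $\delta,K_\varepsilon>0$ with the following property. If $u$ is $\delta$-slow on $[0,T]$, there is a profile $\tilde u$ with $\|\tilde u-u(T)\|\le KY(T)$ such that*
$$\mathcal E(\tilde u)+\beta Z\le\mathcal E(u_0)+\frac1\beta\int_0^T\|\xi\|^2+\varepsilon\int_0^T\|\xi'\|^2+\varepsilon\|\xi(T)\|^2+K_\varepsilon\delta_0^2 .\tag{5.10}$$
*The constants do not depend on $T$.*

*Proof.* Write $\mathrm{err}$ for any quantity bounded in modulus by $\varepsilon'(X+Z+\|\xi(T)\|^2)+K_{\varepsilon'}\delta_0^2$, where $\varepsilon'$ can be made arbitrarily small by decreasing $\delta$.

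*I. Energy balance.* Let $G(w)=\int_{-\infty}^w\Phi$ and
$$F(w,\rho)=\langle w-E,\rho\rangle-\int G(w)\,dx-\tfrac12\langle\rho,J\rho\rangle .$$
Since $w\Phi(w)-G(w)=\Psi(\Phi(w))$, we have
$$F(w,\rho)=\mathcal E(w)+\langle w-E-J\rho,z\rangle+\tfrac12\langle z,Jz\rangle,\qquad z=\rho-\Phi(w).\tag{5.11}$$
In particular, $F(u,\rho)=\mathcal E(u_0)$ at time zero. Moreover,
$$\frac d{dt}F(u,\rho)=\langle u',\rho-\Phi(u)\rangle+\langle\xi,\rho'\rangle-\big\langle J(\rho(t)-\rho(t-D)),\rho'\big\rangle .$$
By Cauchy–Schwarz, the last two terms together integrate to at most $(\beta+D\|J\|_2)Z+\beta^{-1}\int\|\xi\|^2$. By (5.9), the first integrates to $-\int_0^T\langle u',k*u'\rangle+\mathrm{err}$.

*II. The final time.* At time $T$, put $\alpha=-(k*u')/\Phi'(u)$ where $u>\theta$, and $\alpha=0$ elsewhere. By (5.6), $\|\alpha\|\le KY(T)$. Set $\tilde u=u(T)+\alpha$.

We use Taylor's formula outside the threshold layer and the Lipschitz bound on $\Phi$ inside it. Together with (5.9), these give $\|\rho(T)-\Phi(\tilde u)\|_2\le\varepsilon'Y(T)+K\delta_0$ and, at time $T$,
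$$F(\tilde u,\rho)-F(u,\rho)=-\int\Big(\alpha\,(k*u')+\tfrac12k_u(0)\alpha^2\Big)dx+\mathrm{err}.$$
Also $\|\tilde u-E-J\rho(T)\|_2\le K(\sqrt X+\sqrt Z)+\|\xi(T)\|$. Hence (5.11) gives $F(\tilde u,\rho(T))=\mathcal E(\tilde u)+\mathrm{err}$.

For each $x$, let $\nu$ be the signed measure $u'\mathbf 1_{[0,T]}\,dt$ plus an atom of mass $\alpha$ at $T$. Combining Steps I and II gives
$$\mathcal E(\tilde u)-\mathcal E(u_0)\le-\int\mathcal Q\,dx+(\beta+D\|J\|_2)Z+\frac1\beta\int_0^T\|\xi\|^2+\mathrm{err},\tag{5.12}$$
where
$$\mathcal Q=\tfrac12\iint k_{u(t\vee s)}(|t-s|)\,d\nu(t)\,d\nu(s).$$

*III. Dissipation.* Extend $u$ by constants outside $[0,T]$, and define
$$\Gamma(t,s)=\tfrac12k_{u(t\vee s)}(|t-s|)-\kappa\int_{t\vee s}^\infty h_{u(\tau)}(\tau-t)\,h_{u(\tau)}(\tau-s)\,d\tau .$$
Expanding a square and discarding the times $\tau>T$ gives
$$\mathcal Q-\kappa\int_0^T(h*u')^2\,dt\ge\iint\Gamma\,d\nu\,d\nu .$$

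If $u$ is frozen at a constant $C\le B$, then $\Gamma$ becomes a convolution kernel $\Gamma_C(t-s)$. Its Fourier transform is
$$-\frac{\operatorname{Im}\chi_C(i\omega)}\omega-\kappa|\chi_C(i\omega)|^2,$$
which is nonnegative by (3.4). Thus $\Gamma_C$ is positive semidefinite. So is the average over time windows
$$\Gamma^L(t,s)=\frac1L\int_{\mathbb R}\mathbf 1_{[b,b+L]}(t)\,\mathbf 1_{[b,b+L]}(s)\,\Gamma_{u(b)}(t-s)\,db .$$

Both $\Gamma$ and $\Gamma^L$ are bounded by $Ke^{-|t-s|/4}$. The total weight in the last average is $\lfloor1-|t-s|/L\rfloor_+$. Outside the threshold layer, $h_C$ is uniformly continuous in $C$, and $u$ changes by $O(\delta)$ over bounded times. Taking first $L$ large and then $\delta$ small, we obtain
$$\int|\Gamma-\Gamma^L|\,dx\le\varepsilon'e^{-|t-s|/8}.$$
Uniformly in $x$, the measure $|\nu|$ is dominated by $\|u'\|\,dt$ plus an atom $\|\alpha\|$ at $T$. Young's inequality therefore gives $\int\!\iint\Gamma\,d\nu\,d\nu\,dx\ge-K\varepsilon'X$.

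By (5.9), $\int_0^T\|h*u'\|_2^2=Z+\mathrm{err}$. Hence $\int\mathcal Q\,dx\ge\kappa Z+\mathrm{err}$. Insert this in (5.12), and use (5.7) to absorb the error. ∎

### 5.4. Proof of Theorem 3.3

We repeatedly use the following consequence of the Arzelà–Ascoli theorem. A bounded sequence of profiles with $\|w-E-J\Phi(w)\|\to0$ has a subsequence that converges uniformly to an equilibrium.

*Stability.* Let $M$ be minimizing. Take $\delta$ from Proposition 5.4 with $\varepsilon=1$, and decrease it so that the minimizing property holds within $2\delta$ of $M$.

Let $C'$ be an equilibrium within $\eta$ of $M$, and consider a solution with $d_0(C')\le\eta$. Choose $u_0=C'$. Then $\xi(0)=0$ and
$$\xi'+\xi=J\big(r(t-D)-\Phi(C')\big)\mathbf 1_{[0,D]}(t).$$
Thus $\|\xi\|+\|\xi'\|\le Kd_0(C')e^{-t}$.

We have $u'=J\rho'(t-D)+\xi'$. By (5.7) and (5.8), there is therefore $\delta_1>0$ such that, for small $\eta$, the bound $X\le\delta_1$ implies $\|u'\|\le\delta$ and $\|\tilde u-u(T)\|\le\delta$. Let $T^*$ be the first time at which $X$ reaches $\delta_1$ or the distance from $u$ to $M$ reaches $\delta$. For $T\le T^*$, Proposition 5.4 gives
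$$\ell+\beta Z\le\mathcal E(\tilde u)+\beta Z\le\mathcal E(C')+Kd_0(C')^2 .\tag{5.13}$$

As $\eta\to0$, the quantities $Z$, $X$ and $Y(T)$ therefore tend to zero, uniformly in $T\le T^*$. By (5.8), so does $\|u(T)-E-J\Phi(u(T))\|$. Every limit point of $u(T)$ as $\eta\to0$ is thus an equilibrium within $\delta$ of $M$. By (5.13), its energy is at most $\ell$, so it belongs to $M$.

It follows that $T^*=\infty$ for small $\eta$, and (5.8) gives $\sup_td_t(M)\to0$ as $\eta\to0$. Since $X$ remains bounded, $Y(t)\to0$ as $t\to\infty$. The same compactness argument shows that the solution approaches the set of equilibria. This proves (a) and the stable case of (b).

*Instability.* Let $M$ be isolated, and suppose that there are profiles $w$ arbitrarily near $M$ with $\mathcal E(w)<\ell$. We construct a nearby solution that keeps its energy below $\ell$.

Put $\rho_*=\Phi(w)$. Regard (3.2) as a functional of $\rho\ge0$ in $L^2$, and add $2\|J(\rho-\rho_*)\|_2^2$. The sum is strongly convex, since $\Psi''\ge\frac18$ and $\frac18-J+4J^2\ge\frac1{16}$. Its minimizer $\rho_0$ is a Lipschitz function of $\rho_*$, and equals $\rho_*$ when $w$ is an equilibrium. The Euler–Lagrange condition is
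$$\rho_0=\Phi(u_0),\qquad u_0=E+J\rho_0+\xi_0,\qquad\xi_0=-4J^2(\rho_0-\rho_*).$$
As $w$ approaches $M$, so does $u_0$, and $\xi_0\to0$. Comparing the values at $\rho_0$ and $\rho_*$ gives
$$\|\xi_0\|^2\le8\|J\|_\infty^2\big(\mathcal E(w)-\mathcal E(u_0)\big).$$

Choose $t_*>0$, and then $\varepsilon>0$, so that $8\|J\|^2_\infty(t_*/\beta+\varepsilon/t_*)\le1$. Start from $\pi_{u_0}$ with rate history $\rho_0$, and use the input
$$I=E+Jr(t-D)+\xi+\xi',\qquad\xi(t)=\lfloor1-t/t_*\rfloor_+\,\xi_0 .$$
This $\xi$ is the residual of Appendix 5.3, and $\delta_0=0$. After time $t_*$ we have a solution of (2.3)–(2.4), and $d_{t_*}(M)\to0$ as $w$ approaches $M$.

Suppose that $M$ is stable. Then $\sup_td_t(M)\to0$ as well. By continuous dependence, on each time interval of a fixed length the input is uniformly close to a single element of $M$. Since $u$ is an exponential average of $u_0$ and past inputs, it is $\delta$-slow for all time, for any prescribed $\delta$, once $w$ is close enough to $M$.

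For $T\ge t_*$, (5.10) now gives $\mathcal E(\tilde u)+\beta Z\le\mathcal E(w)<\ell$. Thus $Z$ and $X$ stay bounded, and $Y(T)\to0$. Consequently $u(T)$ accumulates at an equilibrium near $M$ with energy below $\ell$. This contradicts isolation. ∎

### 5.5. Proof of Theorem 3.4

We may take $\varepsilon,\delta\le1$. Generate the spikes by thinning independent Poisson measures. Put $R=2+\max_{C\in M}\|C\|$. Let $\tau$ be the first time at which an interval $[k,k+1]$, with integer $k\ge-D-1$, contains more than $RN$ spikes. Before $\tau+D$, all voltages are bounded in modulus by
$$B_1=R+\|E\|+3R\|J\|_\infty/p.$$

Hoeffding's inequality and a union bound over sign vectors show that, with probability at least $1-e^{-N}$,
$$\frac1{N^2}\sum_i\Big|\sum_j\big(J_{ij}-J(x_i,x_j)\big)z_j\Big|\le KN^{-1/2}\quad\text{for all }z\in[-1,1]^N.\tag{5.14}$$
We work on this event.

We compare the network with mean-field solutions restarted from its own state. For $t_0\ge0$, condition on the connections and on the history up to $t_0$, and suppose that $t_0<\tau$. For the *initial window*, take $t_0=-D$ and condition only on the connections. In both cases, the neurons are conditionally independent on $[t_0,t_0+D]$, because their inputs there are already determined.

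Divide $\mathbb T$ into equal arcs containing the points $x_i$. On the $i$th arc, use the conditional law of $v_i(t_0+D)$ and the conditional expectations of $f(v_i(s))$, $t_0\le s\le t_0+D$, as data for (2.3)–(2.4). Denote the resulting measure on $\mathbb T\times\mathbb R$ by $\bar\mu_t$.

**Lemma 5.5.** *For $T,\eta>0$ there is $\gamma_1>0$ such that, for large $N$, with conditional probability at least $1-e^{-\gamma_1N}$,*
$$W(\mu_t^N,\bar\mu_t)\le\eta\quad\text{for all }t\in[t_0+D,t_0+T]\text{ with }t<\tau .$$
*The bound is uniform in $t_0$ and in the conditioning.*

*Proof.* By Gronwall's inequality, the mean-field voltages on this window are bounded by a constant $\Lambda\ge B_1$. Let $V_i$ agree with $v_i$ until $t_0+D$. Afterwards, drive it with $I(x_i,t)$ and the Poisson measure of neuron $i$. The $V_i$ are conditionally independent. Their spike trains $\bar n_i$ are dominated by independent Poisson processes of rate $\Lambda$.

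Fix $\eta_1>0$. Outside an event of exponentially small probability, the following three estimates hold throughout the window.

First, the empirical measure of $(x_i,V_i(t))$ is within $\eta_1$ of $\bar\mu_t$. To see this, apply Hoeffding's inequality to a finite net of Lipschitz functions on a fine time grid. The dominating Poisson processes control the changes between grid times. The variation of the laws within each arc tends to zero by Lemma 5.1.

Second,
$$\frac1N\sum_i\sup_t\Big|\frac1N\sum_jJ_{ij}\,\bar n_j((t_0,t])-\int_{t_0}^t(Jr)(x_i,s)\,ds\Big|\le\eta_1.$$
Here Chernoff's bound, with a union bound over $i$ and the time grid, replaces $\bar n_j$ by its mean. Then (5.14) replaces $J_{ij}$ by $J(x_i,x_j)$. The remaining error is that of a Riemann sum.

Third, let $\Theta(t)$ be $N^{-1}$ times the number of spikes, up to time $t$, that occur in only one member of a pair $(v_i,V_i)$. Let $\mathcal D(t)=N^{-1}\sum_i|v_i-V_i|$. Before $\tau$, the process $N\Theta$ has intensity at most $N\mathcal D\le2\Lambda N$. The exponential martingale inequality gives
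$$\Theta(t)\le\int_{t_0}^t\mathcal D\,ds+\eta_1\qquad(t<\tau).$$

If a pair has had identical spikes, integration by parts bounds its voltage difference by twice the supremum of its cumulative input difference. For any other pair, the difference is at most $2\Lambda$. Therefore
$$\mathcal D(t)\le2\big(\Lambda+\|J\|_\infty/p\big)\Theta(t)+2\eta_1 .$$
Gronwall's inequality bounds $\mathcal D$ by a constant times $\eta_1$. Taking $\eta_1$ small proves the lemma. ∎

We now iterate the lemma. Use the closed neighborhood of $M$ from Appendix 5.4, decreased if necessary. Choose $\ell'>\ell$ that is not the energy of any equilibrium there. Let $\mathcal A$ be the set of equilibria in that neighborhood with energy below $\ell'$. This set is compact, and it shrinks to $M$ as $\ell'\downarrow\ell$.

Take $\ell'$ close to $\ell$, and then $\delta_*>0$ small. The following three statements hold.

1. A solution with $d_0(C')\le\delta_*$ for some $C'\in\mathcal A$ satisfies $d_t(M)\le\varepsilon/2$ for all $t\ge0$. This was proved in Appendix 5.4.

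2. There are $T_0$ and $\varepsilon_1\in(0,\varepsilon)$ such that a restarted solution with $t_0=n-T_0-D$ has $d_n(C')\le\delta_*$ whenever $C'\in\mathcal A$ and $W(\bar\mu_s,\Pi_{C'})\le2\varepsilon_1$ on $[n-T_0,n]$. Indeed, for small $\varepsilon_1$, its input is uniformly close to $C'$ on $[n-T_0+D,n]$. Its voltages at the start of that interval are bounded independently of $T_0$. Lemma 5.1 gives the claim for large $T_0$.

3. There is $T_1\ge2(T_0+D)$ such that, for every solution in statement 1, some integer $n\in[T_1/2,T_1]$ and some $C''\in\mathcal A$ satisfy $d_s(C'')\le\varepsilon_1/2$ on $[n-T_0,n]$. Indeed, $\int_0^\infty Y^2\le K$ and $Y(s)\le e^{(t-s)/8}Y(t)$ for $s\le t$. So $Y(n)^2\le K/T_1$ for some such $n$. By (5.8) and compactness, for large $T_1$ the solution is close to one equilibrium $C''$ throughout that window. By (5.13), $\mathcal E(C'')\le\max_{\mathcal A}\mathcal E+K\delta_*^2+o(1)<\ell'$, so $C''\in\mathcal A$.

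Apply Lemma 5.5 with $\eta=\varepsilon_1/2$ and $T=T_0+T_1+D$. Use the initial window and all windows with $t_0=n-T_0-D\ge0$, for integers $n\le e^{\gamma N}$. For small $\gamma$, all these comparisons hold outside an event of probability at most $e^{-2\gamma N}$.

Call $n$ *good* if $W(\mu_s^N,\Pi_{C'})\le\varepsilon_1$ on $[n-T_0,n]$ for some $C'\in\mathcal A$. A cue close to $M$ starts the initial solution within $\delta_*$ of $M$. Statement 3 then produces a first good time, unless $\tau$ occurs earlier. Statements 2 and 3 produce a new good time from each previous one, again unless $\tau$ intervenes. By statement 1, the network stays within $\varepsilon$ of $\{\Pi_C:C\in M\}$ until $\tau\wedge e^{\gamma N}$.

Up to that time, including the cue period, the total intensity is at most $(R-1)N$. A Poisson tail bound and a union bound over unit intervals show that the remaining probability of $\tau\le e^{\gamma N}$ is at most $e^{-2\gamma N}$, after decreasing $\gamma$. This proves the theorem. ∎

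### 5.6. Proof of Theorem 3.5

*The f–I curve.* Substitute $s=t-1+e^{-t}$ in the integral for $m$. Then $e^{-t}$ is the tree function evaluated at $e^{-1-s}$. Its standard series [7] gives
$$\frac{dt}{ds}=\frac1{1-e^{-t}}=\sum_{n\ge0}\frac{n^n}{n!}e^{-n(1+s)},$$
with $0^0=1$. Hence
$$\frac1{\Phi(1+c)}=\int_0^1\frac{dt}{c+t}+\sum_{n\ge0}\frac{n^ne^{-n}}{n!\,(c+n)} .$$
This is a Stieltjes function of $c$. The reciprocal of a nonzero Stieltjes function is a complete Bernstein function [22, Theorem 7.3]. That is, it is the sum of a nonnegative affine function and $\int_{(0,\infty)}\frac c{c+t}\,\nu(dt)$ for a positive measure $\nu$.

The formula gives $\Phi(1+c)/c\to1$ as $c\to0$, while $\sigma\ge e^{-ct^2/2}$ gives $\Phi(1+c)\le\sqrt{2c/\pi}$. So $\Phi$ is not affine on $(1,\infty)$, and on that interval
$$0<\Phi'<1,\qquad\Phi'(1^+)=1,\qquad\Phi''<0<\Phi''' .$$

*Part (a).* After a rotation, every equilibrium has the form
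$$w=E+J_0\rho_0+J_1\rho_1\cos x,\qquad \rho_0=\int\Phi(w),\quad\rho_1=\int\Phi(w)\cos x .$$
If $w$ is nonconstant, integration by parts gives $1=J_1\int\Phi'(w)\sin^2x\,dx$. This requires $J_1>2$.

*Part (b).* Near $E<1$, the energy is zero and there is no other equilibrium. At a homogeneous equilibrium $C>1$, the Hessian has eigenvalues $1/\Phi'-J_0$, $1/\Phi'-J_1/2$ and $1/\Phi'$. Under the stated conditions it is invertible, so $C$ is isolated. Theorem 3.3(b) applies in both cases.

*Global minimizers.* The function $\Psi$ is convex and grows at least cubically, and $J$ is compact. Therefore (3.2) attains its minimum over $\rho\ge0$, and every minimizer satisfies $\rho=\Phi(E+J\rho)$. The corresponding equilibria form a compact minimizing set $M$.

Suppose that no element of $M$ is constant. Then (A1) holds, and (A2) holds for small $D$. To check the remaining hypothesis of Theorem 3.4, define
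$$L(\rho_0,\rho_1)=\tfrac12J_0\rho_0^2+\tfrac12J_1\rho_1^2-\int G(E+J_0\rho_0+J_1\rho_1\cos x)\,dx .$$
This equals $F(E+J\rho,\rho)$ for $\rho=\rho_0+2\rho_1\cos x$. By (5.11), the energies of equilibria near $M$ are critical values of $L$ on $\{\rho_1\ne0\}$. There $L$ is $C^2$, because $\Phi'$ is bounded and continuous away from $1$, and the profile meets the threshold at only finitely many points. By Sard's theorem in dimension two, these values form a null set. Thus $M$ is a set S whenever no constant profile minimizes the energy.

*Part (c).* The energy of a constant profile does not depend on $J_1$, whereas $\min\mathcal E\to-\infty$ as $J_1\to\infty$. This proves the first assertion.

If $E>1$ and $J_0\le0$, there is a unique homogeneous equilibrium, and it lies in $(1,E]$. For $J_1>2$ and $E$ close to $1$, it satisfies $J_1\Phi'(C)>2$. It is then not a minimizer, which proves the second assertion.

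*Part (d).* Part (c) with $J_0<0$ gives S for $E>1$ and Q–S for $E<1$.

For the other two cases, take either $E>1$ with $J_0=0$, or $E<1$ with $J_0$ large. In both cases, the constant profile of least energy is an equilibrium $C>1$. It satisfies $J_0\Phi'(C)<1$, since equality and $\Phi''<0$ would make it an inflection point of the energy on constants. At $J_1=2/\Phi'(C)$, Taylor expansion gives
$$L\big(\Phi(C),y/J_1\big)=\mathcal E(C)-\frac{\Phi'''(C)}{64}y^4+O(y^6).$$
The operator $J$ is positive semidefinite here, so (5.11) gives $\mathcal E(C+y\cos x)\le L<\mathcal E(C)$ for small $y\ne0$.

The strict inequality persists for slightly smaller $J_1$. There $C$ is asymptotically stable, but no constant profile is a global minimizer. This gives S–H in the first case and S–Q–H in the second. All the conditions obtained are strict inequalities, so they hold on open sets of parameters. ∎
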